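# Adaptive Proximal Steps for Chasing Well-Conditioned Functions in Any Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In convex function chasing, an online player pays for the values of a sequence of convex functions and for the distance it travels. For functions of condition number $\kappa$, the best dimension-free competitive ratio is known to be $\Theta(\kappa^{1/3})$ when distance is Euclidean. For a general norm, the best known upper bound was $O(\kappa)$. We give a deterministic algorithm that is $O(\sqrt\kappa)$-competitive in every norm, and show that this is optimal for $\ell_\infty$. The algorithm decides when to move with a gradient threshold, like the zero test of the weighted proximal operator of the norm, and decides where to move with a preconditioner built from past requests. We also determine the optimal ratio for every $\ell_p$ norm up to absolute constants, both under strong convexity and under quadratic growth.

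## 1 Introduction

Many sequential decision problems ask a player to minimize a cost of the form

$$\sum_{t=1}^T f_t(x_t)+\|x_t-x_{t-1}\|, \tag{1}$$

where the convex function $f_t\ge0$, called a *request*, is revealed just before $x_t$ is chosen. This is *convex function chasing*. An online algorithm is $C$-competitive if its cost is always at most $C$ times that of the best sequence chosen in hindsight.

For unrestricted requests, $C$ must grow with the dimension. Argue et al. (2020a) showed that this growth can be avoided when the requests have condition number at most $\kappa$. In the Euclidean norm they proved bounds of $\Omega(\kappa^{1/3})$ and $O(\sqrt\kappa)$, and He et al. (2026) closed that gap at $\kappa^{1/3}$. For a general norm, Argue et al. obtained $O(\kappa)$. To our knowledge this has not been improved, leaving the exponent anywhere between $1/3$ and $1$.

For a quadratic request, the greedy move is the weighted proximal operator of a norm, which Deleu & Bengio (2021) computed in order to train group-sparse networks. A norm test on a gradient decides whether this operator vanishes, and the weights then determine its value when it does not. Our algorithm has a similar separation. The norm in (1) decides *when* the player moves. A second geometry, which we are free to learn, decides *where*. The requests themselves supply a good geometry: they are strongly convex, and they are small wherever the offline player pays little.

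In this paper, we prove that the optimal exponent for general norms is $1/2$, and we obtain all the ratios of Table 1. The last column concerns smooth requests that only have quadratic growth. The two columns agree in Euclidean space but differ polynomially for every $p>2$. In particular, no argument that uses only quadratic growth can improve the $O(\kappa)$ bound for general norms.

**Table 1.** Optimal dimension-free competitive ratios, up to absolute constants. Here $1/p+1/p'=1$ and $m_p=\min\{p',\log_2\kappa\}$. The case $p=2$ and the upper bound $O(\kappa)$ were known.

| Norm | Strong convexity ($\mathcal W_\kappa$) | Quadratic growth ($\mathcal Q_\kappa$) |
|---|---|---|
| Worst case over all norms, attained by $\ell_\infty$ | $\kappa^{1/2}$ | $\kappa$ |
| $\ell_p$, $2\le p<\infty$ | $\kappa^{(p-1)/(2p-1)}$ | $\kappa^{(p-1)/(p+1)}$ |
| $\ell_p$, $1\le p\le2$ | $(\kappa\, m_p)^{1/3}$ | $(\kappa\, m_p^2)^{1/3}$ |

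## 2 Related work

**Convex function chasing.** The problem goes back to Friedman & Linial (1993). Ratios of $O(d)$ in dimension $d$ are due to Argue et al. (2020b) for the Euclidean norm and to Sellke (2020) for every norm. Christianson (2026) proved a matching lower bound.

For well-conditioned requests, the $O(\kappa)$ algorithm of Argue et al. (2020a) moves towards the minimizer, following Bansal et al. (2015), and does not need strong convexity. Their Euclidean algorithm is a version of online balanced descent (Chen et al., 2018). The Euclidean bound of He et al. (2026) holds for smooth convex requests with quadratic growth. Transferring it to a norm within a factor $\Delta$ of a Euclidean one gives $O(\Delta^{5/3}\kappa^{1/3})$. This does not help in the worst case, since $\Delta$ can be as large as $\sqrt\kappa$.

Our lower bounds reveal one random sign per round, as do the hypercube constructions of Friedman & Linial (1993), Bubeck et al. (2020) and Argue et al. (2020a). The logarithm for $\ell_1$ comes from a quotient property of sign matrices, of the kind studied by Litvak et al. (2005).

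**Proximal and mirror descent methods.** Our update is a mirror descent step (Nemirovski & Yudin, 1983), and we use several known devices from online learning: tracking a moving comparator (Herbster & Warmuth, 2001), uniformly convex regularizers (Srebro et al., 2011), and adding the iterates of two learners (Cutkosky, 2019). Accumulating gradients up to a threshold to limit movement appears in Zhang et al. (2022). The main new ingredient is a regularizer built from past requests, whose value at the comparator is paid for by the comparator's own cost.

## 3 Well-conditioned functions in normed spaces

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. Both players start at $x_0$ and must stay in a closed convex set $K\ni x_0$. For a sequence $y_0=x_0,y_1,\dots,y_T$ in $K$, write

$$\mathrm{Hit}(y)=\sum_t f_t(y_t),\qquad \mathrm{Move}(y)=\sum_t\|y_t-y_{t-1}\|.$$

We assume $\kappa\ge2$. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

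### 3.1 Two classes of requests

Let $B_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. A differentiable function is *$\alpha$-strongly convex* if $B_f(y,x)\ge\frac\alpha2\|y-x\|^2$ for all $x,y$. It is *$\beta$-smooth* if $B_f(y,x)\le\frac\beta2\|y-x\|^2$ for all $x,y$.

**Definition 1.** Let $f:\mathbb R^d\to[0,\infty)$ be convex and differentiable.

- $f\in\mathcal W_\kappa$ if, for some $\alpha>0$, it is $\kappa\alpha$-smooth and $\alpha$-strongly convex.
- $f\in\mathcal Q_\kappa$ if, for some $\alpha>0$ and $v\in\mathbb R^d$, it is $\kappa\alpha$-smooth and $f(y)\ge f(v)+\frac\alpha2\|y-v\|^2$ for all $y$.

The first class is that of Argue et al. (2020a), and $\mathcal W_\kappa\subseteq\mathcal Q_\kappa$. The constant $\alpha$ may change arbitrarily between requests. The player knows $\kappa$ and sees each request in full.

Minimizing the quadratic upper bound of a nonnegative $\beta$-smooth function gives

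$$\|\nabla f(x)\|_*^2\le2\beta f(x). \tag{2}$$

### 3.2 The weighted proximal operator of a norm

Suppose that the player is at the origin, and that $f(z)=\frac12\langle z-v,D(z-v)\rangle$ with $D$ diagonal and positive definite. The greedy move $\operatorname{argmin}_z f(z)+\|z\|_2$ is the weighted proximal operator of the $\ell_2$ norm at $v$. By Theorem 1 of Deleu & Bengio (2021), it is zero exactly when $\|Dv\|_2\le1$.

Since $Dv=-\nabla f(0)$, this test involves only the gradient. First-order optimality extends it to any norm: a point $x$ minimizes $f+\|\cdot-x\|$ if and only if $\|\nabla f(x)\|_*\le1$. We will apply the test to the sum of the requests received since the last update.

### 3.3 Regularizers

The norm enters the analysis through one more quantity.

**Definition 2.** Let $G\ge1$ be an integer and $M\ge1$. A convex differentiable function $R$ is a *$(G,M)$-regularizer* if, for all $u,u'$ in the unit ball,

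$$\|\nabla R(u)\|_*\le1\qquad\text{and}\qquad\|u'-u\|\le M/G+M\,B_R(u',u).$$

**Proposition 1.** *For every $G$, there is a $(G,M)$-regularizer with*

1. *$M=2G$, for any norm;*
2. *$M=(2G)^{1-1/p}$, for $\ell_p$ with $2\le p<\infty$;*
3. *$M=\sqrt{\lambda G}$, for $\ell_p$ with $1\le p\le2$, where $\lambda=e^2\min\{\frac1{p-1},1+\ln d\}$.*

*In the last case, $R$ is $1/\lambda$-strongly convex and $0\le R\le\frac12\|\cdot\|_p^2$. Moreover, $\lambda=O(m_p)$ whenever $\mathcal Q_\kappa$ is nonempty.*

See Appendix A.1 for the proof.

## 4 An adaptive proximal algorithm

Fix an integer $G\ge\sqrt\kappa$ and a $(G,M)$-regularizer $R$. The algorithm maintains internal points $z_1=x_0,z_2,\dots$ in $K$.

### 4.1 Batches

Requests are cut into weighted *pieces*, and consecutive pieces form *batches*. Batch $n$ is served at $z_n$ and has a gradient sum $g$, initially zero.

Each request arrives with weight $1$. While the current request $f_t$ has remaining weight $\bar\omega>0$, we do the following.

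1. Let $\omega$ be the least number in $(0,\bar\omega]$ with $\|g+\omega\nabla f_t(z_n)\|_*=1$. If there is none, let $\omega=\bar\omega$.
2. Add the piece $\omega f_t$ to the batch, add $\omega\nabla f_t(z_n)$ to $g$, and subtract $\omega$ from $\bar\omega$.
3. If $\|g\|_*=1$, the batch is *complete*. Compute $z_{n+1}$ as in Section 4.3, and open batch $n+1$.

The player then plays as $x_t$ the point with the least value of $f_t$ among the internal points that served a piece of $f_t$.

We index pieces by $j$. Piece $j$ has weight $\omega_j$, and we write $f_j,\alpha_j,v_j$ for the request it came from and that request's parameters in Definition 1. For batch $n$, let

$$F_n=\sum_{j\in\text{batch }n}\omega_jf_j(z_n),\qquad g_n=\sum_{j\in\text{batch }n}\omega_j\nabla f_j(z_n).$$

Every partial sum of $g_n$ has dual norm at most $1$. By (2), a complete batch has $F_n>0$.

### 4.2 Phases and anchors

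A *phase* consists of $G$ consecutive batches; the last phase may be shorter. Each phase has an *anchor* $(\psi,c)$ of one of two kinds.

- A *free* anchor has a nonnegative, differentiable, $1$-strongly convex $\psi$, and $c=\operatorname{argmin}_K\psi$.
- A *frozen* anchor has a point $c\in K$ and $\operatorname{dom}\psi=\{c\}$, with $\psi(c)=B_\psi(c,c)=0$.

By optimality of $c$ in the first case, and trivially in the second,

$$\tfrac12\|a-c\|^2\le B_\psi(a,c)\le\psi(a)\qquad\text{for all }a\in K\cap\operatorname{dom}\psi. \tag{3}$$

The first anchor is frozen at $x_0$. At the end of a phase, let $A=\sum_j\omega_j\alpha_j$ and $\pi_j=\omega_j\alpha_j/A$, where $j$ runs over its pieces. For requests in $\mathcal W_\kappa$, the next anchor $(\psi^+,c^+)$ is free, with

$$\psi^+(a)=\min\Big\{\frac1A\sum_j\omega_jf_j(a_j)\ :\ a_j\in\mathbb R^d,\ \sum_j\pi_ja_j=a\Big\}. \tag{4}$$

For requests in $\mathcal Q_\kappa$, it is frozen at a point $c^+$ of $K$ nearest to $\sum_j\pi_jv_j$.

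For quadratic requests with Hessians $D_j$, the Hessian of (4) is the harmonic mean $(\sum_j\pi_j\alpha_jD_j^{-1})^{-1}$. It acts as the preconditioning matrix of the next phase. Unlike a plain average, (4) lets each request be evaluated at a different point, which matters because the offline player moves.

**Lemma 1 (Quality of the next anchor).** *For requests in $\mathcal W_\kappa$, (4) defines a free anchor. Consider a completed phase, with $H=\sum_nF_n$. Take any points $q_j\in K$, and put $\bar q=\sum_j\pi_jq_j$ and $C=\sum_j\omega_jf_j(q_j)$. For both classes,*

$$\|\bar q-c^+\|\le4\sqrt{\kappa HC}/G.$$

*For $\mathcal W_\kappa$, we also have $\psi^+(\bar q)\le2\kappa HC/G^2$.*

The proof is in Appendix A.2.

### 4.3 Epochs and proximal steps

A phase is divided into *epochs*, each with a budget $b$. The first epoch of a phase has $b=0$. During an epoch, the internal point is

$$z=a+ru,\qquad r=\frac b{8M},\qquad\|u\|\le1.$$

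Every epoch starts from $(a,u)=(c,0)$. Informally, $a$ learns where the offline player was in the previous phase, and $u$ follows its movement since then. For $w=(a,u)$ and $w'=(a',u')$, define

$$\Phi(w',w)=\frac{8G}bB_\psi(a',a)+\frac b4B_R(u',u).$$

When batch $n$ is complete, we use the first rule that applies.

1. If it is the $G$-th batch of the phase, start a new phase.
2. If the sum $E$ of the costs $F_i$ in the current epoch exceeds $2b$, start a new epoch with budget $E$.
3. Otherwise, take the step

$$w_{n+1}\in\operatorname*{argmin}_{w=(a,u)}\big\{\langle g_n,a+ru\rangle+\Phi(w,w_n)\ :\ a\in\operatorname{dom}\psi,\ \|u\|\le1,\ a+ru\in K\big\}. \tag{5}$$

Since $F_n>0$, rule 3 is never reached with $b=0$. The program (5) is convex, and has a minimizer by coercivity.

## 5 Competitive analysis

The algorithm admits separate guarantees against the two parts of the offline cost.

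**Theorem 1.** *Let $G\ge\sqrt\kappa$, and let $R$ be a $(G,M)$-regularizer. Put $\Gamma=\kappa/G$ for requests in $\mathcal W_\kappa$, and $\Gamma=\kappa M^2/G^2$ for requests in $\mathcal Q_\kappa$. The algorithm of Section 4 cuts every request into finitely many pieces. For every sequence $y$ in $K$ with $y_0=x_0$, its cost is*

$$O\big((1+\Gamma)\,\mathrm{Hit}(y)+M\,\mathrm{Move}(y)\big).$$

We prove this in Appendix B. Taking $G=\lceil\sqrt\kappa\rceil$ and $M=2G$ gives our main upper bound.

**Corollary 1 (Any norm).** *In every finite-dimensional normed space, and for every closed convex action set, there is a deterministic $O(\sqrt\kappa)$-competitive algorithm for requests in $\mathcal W_\kappa$.*

The same choice gives $O(\kappa)$ for $\mathcal Q_\kappa$. The remaining upper bounds of Table 1 follow by substituting Proposition 1 into Theorem 1 with the values of $G$ below. Each is at least $\sqrt\kappa$, because $1\le m_p\le2\sqrt\kappa$.

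| Norm | $G$ for $\mathcal W_\kappa$ | $G$ for $\mathcal Q_\kappa$ |
|---|---|---|
| $\ell_p$, $2\le p<\infty$ | $\lceil\kappa^{p/(2p-1)}\rceil$ | $\lceil\kappa^{p/(p+1)}\rceil$ |
| $\ell_p$, $1\le p\le2$ | $\lceil2\kappa^{2/3}m_p^{-1/3}\rceil$ | $\lceil\kappa^{2/3}m_p^{1/3}\rceil$ |

## 6 Lower bounds

One construction gives all the matching lower bounds. It uses $K=\mathbb R^d$, and holds for randomized algorithms against an oblivious adversary.

**Proposition 2.** *Suppose that a Euclidean norm $|\cdot|$ satisfies $\|\cdot\|\le|\cdot|\le\frac{\sqrt\kappa}2\|\cdot\|$. Let $\gamma_1,\dots,\gamma_T$ have dual norm at most $1$. Suppose that for every $\xi\in\{\pm1\}^T$ there is a point $y(\xi)$ with $\|y(\xi)\|\le\rho$ and $\langle\gamma_t,y(\xi)\rangle=\xi_t$ for all $t$.*

1. *Every algorithm has ratio $\Omega(\min\{T/\rho,\ \kappa/\rho^2\})$ on $\mathcal Q_\kappa$.*
2. *If some $2$-strongly convex $h\ge0$ satisfies $h(y(\xi))\le S$ for all $\xi$, then every algorithm has ratio $\Omega(\min\{T/\rho,\ \kappa/S\})$ on $\mathcal W_\kappa$.*

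**Theorem 2 (Optimal ratios).** *For every $\kappa\ge2$ and $p\in[1,\infty]$, each entry of Table 1 is achieved up to an absolute constant by a deterministic algorithm, for every $d$ and $K$. For a suitable $d$ and $K=\mathbb R^d$, no randomized algorithm does better by more than an absolute constant.*

Both statements are proved in Appendix C.

## 7 Conclusion

We showed that well-conditioned functions can be chased with ratio $O(\sqrt\kappa)$ in every norm, and we determined the optimal dimension-free ratio for every $\ell_p$ norm. The improvement over $O(\kappa)$ comes from reusing past requests as a preconditioner, and quadratic growth alone does not permit it. We have not optimized the constants. Our algorithm stores the requests of the current and previous phases, and we do not know whether a memoryless algorithm can match it.

## References

- Argue, C. J., Gupta, A., and Guruganesh, G. Dimension-free bounds for chasing convex functions. *COLT*, 2020a. arXiv:2005.14058.
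- Argue, C. J., Gupta, A., Guruganesh, G., and Tang, Z. Chasing convex bodies with linear competitive ratio. *SODA*, 2020b.
- Ball, K., Carlen, E., and Lieb, E. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.
- Bansal, N., Gupta, A., Krishnaswamy, R., Pruhs, K., Schewior, K., and Stein, C. A 2-competitive algorithm for online convex optimization with switching costs. *APPROX*, 2015.
- Bubeck, S., Klartag, B., Lee, Y. T., Li, Y., and Sellke, M. Chasing nested convex bodies nearly optimally. *SODA*, 2020.
- Chen, N., Goel, G., and Wierman, A. Smoothed online convex optimization in high dimensions via online balanced descent. *COLT*, 2018.
- Christianson, N. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.
- Clarkson, J. A. Uniformly convex spaces. *Transactions of the AMS*, 1936.
- Cutkosky, A. Combining online learning guarantees. *COLT*, 2019.
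- Deleu, T. and Bengio, Y. Structured sparsity inducing adaptive optimizers for deep learning. arXiv:2102.03869, 2021.
- Friedman, J. and Linial, N. On convex body chasing. *Discrete & Computational Geometry*, 1993.
- He, L., Yang, S., Jiang, W., and Zhang, L. Optimal competitive ratios for chasing convex functions with quadratic growth. arXiv:2611.08078, 2026.
- Herbster, M. and Warmuth, M. Tracking the best linear predictor. *JMLR*, 2001.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Litvak, A., Pajor, A., Rudelson, M., and Tomczak-Jaegermann, N. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 2005.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Schechtman, G. Random embeddings of Euclidean spaces in sequence spaces. *Israel Journal of Mathematics*, 1981.
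- Sellke, M. Chasing convex bodies optimally. *SODA*, 2020.
- Srebro, N., Sridharan, K., and Tewari, A. On the universality of online mirror descent. *NeurIPS*, 2011.
- Szarek, S. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.
- Zhang, Z., Cutkosky, A., and Paschalidis, I. Adversarial tracking control via strongly adaptive online learning with memory. *AISTATS*, 2022.

## A Proofs

### A.1 Regularizers

*Proof of Proposition 1.* For an arbitrary norm, take $R=0$. Then $\|u'-u\|\le2=M/G$.

**The case $p\ge2$.** Take $R=\frac1p\|\cdot\|_p^p$, so that $\|\nabla R(u)\|_{p'}=\|u\|_p^{p-1}$. Put $\delta=\frac12\|u'-u\|_p$. The inequality of Clarkson (1936) states that

$$\Big\|\frac{u+u'}2\Big\|_p^p+\delta^p\le\frac{\|u\|_p^p+\|u'\|_p^p}2.$$

Together with convexity, it gives

$$B_R(u',u)\ge R(u')+R(u)-2R\Big(\frac{u+u'}2\Big)\ge\frac2p\delta^p.$$

By Young's inequality, $\delta\le M\delta^p/p+M^{-1/(p-1)}$. Hence $2\delta\le MB_R(u',u)+2M^{-1/(p-1)}$, and the last term equals $M/G$.

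**The case $p\le2$.** Let $s=\max\{p,1+\frac1{1+\ln d}\}\in(1,2]$ and $R=\frac12\|\cdot\|_s^2$. Then $\|u\|_s\le\|u\|_p\le e\|u\|_s$, and

$$\|\nabla R(u)\|_{p'}\le\|\nabla R(u)\|_{s'}=\|u\|_s\le\|u\|_p.$$

The function $R$ is $(s-1)$-strongly convex for $\ell_s$ (Ball et al., 1994). It is therefore $1/\lambda$-strongly convex for $\ell_p$, as $\lambda=e^2/(s-1)$. Since $\lambda/M=M/G$,

$$\|u'-u\|_p\le\frac\lambda{2M}+\frac M{2\lambda}\|u'-u\|_p^2\le\frac MG+MB_R(u',u).$$

**Bound on $\lambda$.** Let $f\in\mathcal Q_\kappa$, and let $\xi$ be uniform in $\{\pm1\}^d$. Using quadratic growth, and then smoothness one coordinate at a time,

$$\frac\alpha2d^{2/p}\le\mathbb E f(v+\xi)-f(v)\le\frac{\kappa\alpha}2d.$$

If $p\le4/3$, this gives $d\le\kappa^2$, so $\lambda=O(m_p)$. If $p>4/3$, then $\lambda\le3e^2$. ∎

### A.2 Anchors

*Proof of Lemma 1.* The minimum in (4) is attained by coercivity, and is nonnegative. Its objective is $\sum_j\pi_jf_j(a_j)/\alpha_j$, and each $f_j/\alpha_j$ is $1$-strongly convex. Mix optimal decompositions $(a_j)$ and $(a_j')$ of $a$ and $a'$. For $\tau\in[0,1]$, we get

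$$\psi^+(\tau a+(1-\tau)a')\le\tau\psi^+(a)+(1-\tau)\psi^+(a')-\frac{\tau(1-\tau)}2\sum_j\pi_j\|a_j-a_j'\|^2.$$

The last sum is at least $\|a-a'\|^2$ by Jensen's inequality. Also, $\psi^+(a+x)\le\frac1A\sum_j\omega_jf_j(a_j+x)$, with equality at $x=0$. A convex function touched from above by a differentiable function is differentiable at that point. Thus $\psi^+$ is differentiable and $1$-strongly convex.

**Bound on $A$.** This step applies to both classes. Let $A_n$ be the sum of $\omega_j\alpha_j$ over batch $n$. The sum of the pieces of that batch is nonnegative and $\kappa A_n$-smooth, and $\|g_n\|_*=1$. So (2) gives $1\le2\kappa A_nF_n$. By the Cauchy–Schwarz inequality,

$$A=\sum_nA_n\ge\frac1{2\kappa}\sum_n\frac1{F_n}\ge\frac{G^2}{2\kappa H}.$$

**Conclusion.** For $\mathcal W_\kappa$, the points $q_j$ are a decomposition of $\bar q$. Hence $\psi^+(\bar q)\le C/A\le2\kappa HC/G^2$, and (3) bounds $\|\bar q-c^+\|$.

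For $\mathcal Q_\kappa$, let $\bar v=\sum_j\pi_jv_j$. Then

$$\|\bar q-\bar v\|^2\le\sum_j\pi_j\|q_j-v_j\|^2\le2C/A.$$

Since $\bar q\in K$ and $c^+$ is a nearest point to $\bar v$, we have $\|\bar q-c^+\|\le2\|\bar q-\bar v\|\le4\sqrt{\kappa HC}/G$. ∎

## B Proof of the competitive analysis

We analyze an arbitrary finite initial run of pieces, whose last batch may be incomplete. Fix the comparator $y$, and let $y_j$ be its position at the request containing piece $j$. Let $\hat y_n$ be its position at the last piece of batch $n$, and put

$$e_n=\sum_{j\in\text{batch }n}\omega_jf_j(y_j)+\sum_{j,\,j+1\in\text{batch }n}\|y_{j+1}-y_j\|.$$

Then $\sum_ne_n\le\mathrm{Hit}(y)+\mathrm{Move}(y)$.

**Lemma 2 (One batch).** *We have $F_n\le e_n+\langle g_n,z_n-\hat y_n\rangle$.*

*Proof.* Let $s_j$ be the partial sum of $g_n$ up to piece $j$. Convexity and summation by parts give

$$F_n-\sum_j\omega_jf_j(y_j)\le\sum_j\langle\omega_j\nabla f_j(z_n),z_n-y_j\rangle=\langle g_n,z_n-\hat y_n\rangle+\sum_{j,\,j+1\in\text{batch }n}\langle s_j,y_{j+1}-y_j\rangle.$$

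The zero test guarantees $\|s_j\|_*\le1$. ∎

For the next two lemmas, fix a phase with anchor $(\psi,c)$, and a point $\bar y\in K\cap\operatorname{dom}\psi$. Let $P$ be the length of the path that starts at $\bar y$ and visits the points $\hat y_n$ of the phase in order.

**Lemma 3 (One epoch).** *In an epoch with budget $b>0$, each step (5) moves $z$ by at most $b/(2G)$. If $b\ge8MP$, then*

$$\sum_{n\in\text{epoch}}\langle g_n,z_n-\hat y_n\rangle\le\frac b4+\frac{8G\psi(\bar y)}b+4MP.$$

*Proof.* Number the batches of the epoch from $1$. For this proof only, append a step (5) after the last batch.

**Length of a step.** Write $\Phi_n=\Phi(w_{n+1},w_n)$. The inequality $x\le\frac b{8G}+\frac{2G}bx^2$ and Definition 2 give, respectively,

$$\|a_{n+1}-a_n\|\le\frac b{8G}+\frac{4G}bB_\psi(a_{n+1},a_n),\qquad r\|u_{n+1}-u_n\|\le\frac b{8G}+\frac b8B_R(u_{n+1},u_n).$$

Adding them,

$$\|z_{n+1}-z_n\|\le\frac b{4G}+\frac12\Phi_n. \tag{6}$$

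Since $w_n$ is feasible in (5), we have $\Phi_n\le\langle g_n,z_n-z_{n+1}\rangle\le\|z_{n+1}-z_n\|$. Substituting this into (6) proves the first claim.

**Comparison with the offline player.** Put $u_n^*=(\hat y_n-\bar y)/r$ and $w_n^*=(\bar y,u_n^*)$. This point is feasible in (5), because $P\le r$ and $\hat y_n\in K$. First-order optimality and the three-point identity for Bregman divergences give

$$\langle g_n,z_{n+1}-\hat y_n\rangle\le\Phi(w_n^*,w_n)-\Phi(w_n^*,w_{n+1})-\Phi_n.$$

Using (6) to bound $\langle g_n,z_n-z_{n+1}\rangle$, we obtain

$$\langle g_n,z_n-\hat y_n\rangle\le\frac b{4G}+\Phi(w_n^*,w_n)-\Phi(w_n^*,w_{n+1}).$$

There are at most $G$ batches, so the sum over the epoch is at most

$$\frac b4+\Phi(w_1^*,w_1)+\sum_{n\ge2}\big[\Phi(w_n^*,w_n)-\Phi(w_{n-1}^*,w_n)\big].$$

For $u$ in the unit ball, $B_R(\cdot,u)$ is $2$-Lipschitz on that ball. Each bracket is therefore at most $\frac b2\|u_n^*-u_{n-1}^*\|$. Since $w_1=(c,0)$, (3) also gives

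$$\Phi(w_1^*,w_1)\le\frac{8G\psi(\bar y)}b+\frac b2\|u_1^*\|.$$

The terms involving $u^*$ total at most $\frac b2\cdot\frac Pr=4MP$. ∎

**Lemma 4 (One phase).** *With sums taken over the phase, let*

$$H=\sum_nF_n,\qquad\Lambda=\sum_ne_n+\sqrt{G\psi(\bar y)}+MP.$$

*Then $H\le88\Lambda$. The closed path from $c$ through the points $z_n$ of the phase and back to $c$ has length at most $H$.*

*Proof.* Let $0=b_0<b_1<\dots<b_I$ be the budgets. For $i<I$, the cost of epoch $i$ is $b_{i+1}>2b_i$. In particular, $\sum_ib_i\le H$. By Lemma 3, an epoch travels at most $b/2$ from $c$, and returning costs at most as much. This proves the bound on the path.

Say that an epoch *overflows* if its cost exceeds $2b$. If $b>0$ and $b\ge8\Lambda$, Lemmas 2 and 3 bound its cost by

$$\sum_ne_n+\frac b4+\sqrt{G\psi(\bar y)}+4MP\le\frac b4+4\Lambda\le\frac{3b}4.$$

An overflowing epoch therefore has $b\le8\Lambda$. Before its last batch $n$, its cost is at most $2b$. By Lemma 2 and (3), that batch costs

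$$F_n\le e_n+\|z_n-c\|+\|c-\bar y\|+\|\bar y-\hat y_n\|\le e_n+\frac b2+\sqrt{2\psi(\bar y)}+P\le\frac b2+2\Lambda.$$

So every overflowing epoch costs at most $\frac52b+2\Lambda\le22\Lambda$. Hence $b_I\le22\Lambda$, and the epochs before the last one cost $\sum_ib_i\le2b_I\le44\Lambda$. The last epoch either overflows or costs at most $2b_I$, so it too costs at most $44\Lambda$. ∎

*Proof of Theorem 1.* For phase $k$, let $(\psi_k,c_k)$ be the anchor, and let

$$H_k=\sum_nF_n,\qquad E_k=\sum_ne_n,\qquad C_k=\sum_j\omega_jf_j(y_j).$$

Let $V_k$ be the distance traveled by the comparator from the first piece of phase $k-1$ to the last piece of phase $k$, starting from $x_0$ if $k=1$. Then $\sum_kV_k\le2\,\mathrm{Move}(y)$ and $\sum_kC_k\le\mathrm{Hit}(y)$.

**Bound on the function values.** In the first phase, take $\bar y=x_0$. Lemma 4 gives $H_1\le88(E_1+MV_1)$.

For $k\ge2$, apply Lemma 1 to phase $k-1$ with $q_j=y_j$. The point $\bar q$ is a convex combination of these positions. So the path from $\bar q$ through the points $\hat y_n$ of phase $k$ has length at most $V_k$.

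- For $\mathcal W_\kappa$, take $\bar y=\bar q$. Then $P\le V_k$ and $G\psi_k(\bar y)\le2\Gamma H_{k-1}C_{k-1}$.
- For $\mathcal Q_\kappa$, take $\bar y=c_k$. Then $\psi_k(\bar y)=0$ and $MP\le MV_k+4\sqrt{\Gamma H_{k-1}C_{k-1}}$.

In both cases, Lemma 4 gives

$$H_k\le88\Big(E_k+MV_k+4\sqrt{\Gamma H_{k-1}C_{k-1}}\Big).$$

Let $\bar H=\sum_kH_k$. Summing and using the Cauchy–Schwarz inequality,

$$\bar H\le88\,\mathrm{Hit}(y)+264M\,\mathrm{Move}(y)+352\sqrt{\Gamma\bar H\,\mathrm{Hit}(y)}.$$

The last term is at most $\frac12\bar H+\frac12\,352^2\,\Gamma\,\mathrm{Hit}(y)$. Therefore

$$\bar H\le(176+352^2\,\Gamma)\,\mathrm{Hit}(y)+528M\,\mathrm{Move}(y). \tag{7}$$

**Bound on the movement.** Apply Lemma 1 to a completed phase $k$, now taking $q_j$ to be the internal point that served piece $j$. Then $C=H_k$. The closed path in Lemma 4 shows that each $q_j$, and hence $\bar q$, lies within $H_k/2$ of $c_k$. Since $G\ge\sqrt\kappa$,

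$$\|c_{k+1}-c_k\|\le\frac{H_k}2+\frac{4\sqrt\kappa}GH_k\le\frac92H_k.$$

Together with Lemma 4, this bounds the length of the internal path by $\frac{11}2\bar H$.

**Termination.** Suppose that $f_t$ is the first request cut into infinitely many pieces. Apply (7) and the movement bound to each finite initial run, with $y\equiv x_0$. The internal points stay in a bounded set, so $\|\nabla f_t(z_n)\|_*\le N$ for some finite $N$. Every piece of $f_t$ after the first is a complete batch by itself, and so has weight at least $1/N$. This is impossible, since the weights total at most $1$.

**Cost of the points played.** The weights of each request sum to $1$, so the choice of $x_t$ gives $\sum_tf_t(x_t)\le\bar H$. The points $x_0,x_1,\dots$ occur in order along the internal path, so their movement is at most $\frac{11}2\bar H$. The theorem follows from (7). ∎

## C Proof of the lower bounds

### C.1 The random instance

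*Proof of Proposition 2.* Let $x_0=0$, and let $\xi$ be uniform. Put $y=y(\xi)$ and $\mu_t=\mathbb E[y\mid\xi_1,\dots,\xi_t]$. Then $\langle\gamma_t,\mu_t\rangle=\xi_t$ and $\|\mu_t\|\le\rho$.

For a convex $h\ge0$, consider the Moreau envelope

$$\tilde h(u)=\min_a\ h(a)+|u-a|^2.$$

It is convex and differentiable, with $0\le\tilde h\le h$ and

$$B_{\tilde h}(u',u)\le|u'-u|^2\le\frac\kappa4\|u'-u\|^2. \tag{8}$$

**Quadratic growth.** Take $h=\|\cdot\|^2$ and $\varphi_t=\tilde h(\cdot-\mu_t)$. Since $\|a\|^2+\|u-a\|^2\ge\frac12\|u\|^2$, we have $\varphi_t(z)\ge\frac12\|z-\mu_t\|^2$. Also $\varphi_t(y)\le4\rho^2$. In this case, set $S=4\rho^2$.

**Strong convexity.** Take the given $h$. Both $h$ and $|\cdot|^2$ are $2$-strongly convex for $\|\cdot\|$. Mixing optimal decompositions as in Appendix A.2, and using $\|a\|^2+\|a'\|^2\ge\frac12\|a+a'\|^2$, shows that $\tilde h$ is $1$-strongly convex. Let $\varphi_t=B_{\tilde h}(\cdot,\mu_t)$. The linear term of $\varphi_t(y)$ has conditional mean zero, so

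$$\mathbb E\varphi_t(y)=\mathbb E\tilde h(y)-\mathbb E\tilde h(\mu_t)\le S.$$

**The requests.** In both cases, define

$$f_t(z)=(\langle\gamma_t,z\rangle-\xi_t)^2+\frac4\kappa\varphi_t(z).$$

This function vanishes at $\mu_t$, and is $4$-smooth by (8). It belongs to the required class with $\alpha=4/\kappa$. It depends only on $\xi_1,\dots,\xi_t$, so $x_{t-1}$ is independent of $\xi_t$.

Using $s^2\ge|s|-\frac14$, the cost of round $t$ is at least

$$|\langle\gamma_t,x_t-x_{t-1}\rangle|+(\langle\gamma_t,x_t\rangle-\xi_t)^2\ge|\langle\gamma_t,x_{t-1}\rangle-\xi_t|-\frac14,$$

whose expectation is at least $3/4$. An offline player can move to $y$ and stay there, at expected cost at most $\rho+4TS/\kappa$. The competitive ratio is therefore at least

$$\frac{3T/4}{\rho+4TS/\kappa}=\Omega\big(\min\{T/\rho,\ \kappa/S\}\big).\qquad∎$$

### C.2 Application to $\ell_p$ norms

*Proof of Theorem 2.* The upper bounds were derived in Section 5. For the lower bounds we may assume that $\kappa$ exceeds an absolute constant, since every ratio is at least $1$.

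**The case $2\le p\le\infty$.** Take $d=T\le\kappa/4$, the coordinate functionals, $y(\xi)=\xi$, and $|\cdot|=\|\cdot\|_2$. Proposition 2 applies with $\rho=T^{1/p}$, $h=\|\cdot\|_2^2$ and $S=T$.

- For $\mathcal W_\kappa$, it gives $\Omega(\min\{T^{1-1/p},\kappa/T\})$. Choose $T=\lfloor\kappa^{p/(2p-1)}/4\rfloor$.
- For $\mathcal Q_\kappa$, it gives $\Omega(\min\{T^{1-1/p},\kappa/T^{2/p}\})$. Choose $T=\lfloor\kappa^{p/(p+1)}/4\rfloor$.

For $p=\infty$, the exponents in these choices are $1/2$ and $1$. This proves the first two rows of Table 1.

**A sign matrix.** We need a standard embedding (Schechtman, 1981). For every $n$, with $N=400n$, there is $U\in\{\pm1\}^{N\times n}$ such that

$$\frac1N\|Uw\|_1\ge\frac12\|w\|_2\qquad\text{for all }w\in\mathbb R^n. \tag{9}$$

To check these constants, take independent uniform entries. For $\|w\|_2=1$, Khintchine's inequality gives $\mathbb E\frac1N\|Uw\|_1\ge1/\sqrt2$ (Szarek, 1976). By symmetrization and contraction (Ledoux & Talagrand, 1991), the largest deviation from this mean over the unit sphere has expectation at most $4\sqrt{n/N}=1/5$. Since $1/\sqrt2-1/5>1/2$, some $U$ satisfies (9).

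**The case $1\le p\le2$.** Let $m=\lfloor\min\{p',\frac14\log_2\kappa\}\rfloor=\Theta(m_p)$, and let $n\le\kappa^{2/3}$. Index the coordinates by pairs $(\sigma,j)\in\{\pm1\}^m\times\{1,\dots,N\}$. For large $\kappa$,

$$d=2^mN\le400\kappa^{11/12}\le\kappa/4.$$

Normalize the norms and the pairing on $\mathbb R^d$ by the uniform probability measure on the coordinates. The resulting space is isometric to $\ell_p^d$. Its normalized Euclidean norm satisfies $\|\cdot\|\le|\cdot|\le\sqrt d\,\|\cdot\|$, as Proposition 2 requires.

Define $T=mn$ functionals of dual norm $1$ by

$$\gamma_{l,i}(\sigma,j)=\sigma_lU_{ji},\qquad 1\le l\le m,\quad 1\le i\le n.$$

Let $w=(w_1,\dots,w_m)$ with $w_l\in\mathbb R^n$. For each $j$, some $\sigma$ makes $\sum_{l,i}w_{l,i}\gamma_{l,i}(\sigma,j)$ equal to $\sum_l|(Uw_l)_j|$. Keep only these coordinates, and use Jensen's inequality, $m\le p'$ and (9):

$$\Big\|\sum_{l,i}w_{l,i}\gamma_{l,i}\Big\|_*\ge2^{-m/p'}\frac1N\sum_{j,l}|(Uw_l)_j|\ge\frac14\sum_l\|w_l\|_2\ge\frac1{4\sqrt n}\sum_{l,i}|w_{l,i}|.$$

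For every sign vector $\xi$, the linear form $\sum w_{l,i}\gamma_{l,i}\mapsto\sum w_{l,i}\xi_{l,i}$ is thus well defined and has norm at most $4\sqrt n$. By the Hahn–Banach theorem, it is represented by a point $y(\xi)$ with $\|y(\xi)\|\le\rho=4\sqrt n$.

Take $h=2\lambda R$, with $R$ from part 3 of Proposition 1 carried over by the isometry. Then $h$ is $2$-strongly convex, and $h(y(\xi))\le\lambda\rho^2$. Since $d\le\kappa$, we have $\lambda=O(m)$, so $S=O(mn)$. Proposition 2 now gives the following.

- For $\mathcal W_\kappa$, the ratio is $\Omega(\min\{m\sqrt n,\ \kappa/(mn)\})$. With $n=\lfloor(\kappa/m^2)^{2/3}\rfloor$, this is $\Omega((\kappa m_p)^{1/3})$.
- For $\mathcal Q_\kappa$, the ratio is $\Omega(\min\{m\sqrt n,\ \kappa/n\})$. With $n=\lfloor(\kappa/m)^{2/3}\rfloor$, this is $\Omega((\kappa m_p^2)^{1/3})$.

This proves the last row of Table 1. ∎
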